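# Policies as good as the average are easy to find in parallel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average performance of the time-dependent policies of a finite-horizon partially-observable Markov decision process (POMDP) can be computed very fast in parallel. The known way to *find* a policy that attains the average fixes one decision after another, and predicting its output is P-complete. We show that such a policy can nevertheless be found in deterministic NC, for arbitrary rewards and with no error. More generally, any randomized time-dependent policy can be converted in NC into a mixture of at most $(1+\varepsilon)(k+1)$ deterministic policies with exactly the same performance for $k$ reward functions.

The main step is a parallel form of Carathéodory's theorem: a convex combination of points in $\mathbf Q^d$ can be rewritten exactly, in NC, using at most $(1+\varepsilon)(d+1)$ of them. This parallelizes the method of conditional expectations, and the construction of exact small sample spaces, for all functions computed by weighted automata.

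## 1 Introduction

Picture a delivery robot with poor sensors and a deadline. Its control program reads the sensors and a clock, and flips coins to choose each move. The program does well on average, although nearly all of its expected reward may come from a few lucky outcomes of the coins. Can the coins be removed without any loss? Can this be done while preserving expected fuel use and the risk of a collision? Must the decisions be fixed one after another, or can they all be made at once?

The robot is a POMDP, and a program without coins is a *time-dependent policy*. Mundhenk, Goldsmith and Lusena [18] showed that deciding whether some such policy has positive performance is NP-complete. Approximating the optimum is hard as well [12]. They also considered a more modest standard, the *average* performance of all policies. For stationary policies, even this standard cannot be met in polynomial time unless P = NP. For time-dependent policies, they showed that deciding whether the average is positive is PL-complete, and hence in NC. So a fast parallel algorithm can certify that a good policy exists, but it does not produce one.

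In a fully-observable process it suffices to improve all decisions of the random policy simultaneously. Partial observability defeats this. Suppose two blind binary decisions pay $-3,2,2,-1$ for $00,01,10,11$. Each decision alone favors 1, yet $11$ is below the average. Sampling also fails, since only one policy in exponentially many may reach the average. What remains is the sequential method of conditional expectations.

We show that the following tasks are in deterministic NC, for every fixed $\varepsilon>0$:

- finding a time-dependent policy at least as good as the average, or as any given randomized time-dependent policy,
- replacing a randomized policy by a mixture of at most $(1+\varepsilon)(k+1)$ deterministic ones that agrees with it on $k$ reward functions,
- constructing a sample space of that size which preserves the expectations of $k$ weighted automata, and
- reducing a convex combination in $\mathbf Q^d$ to at most $(1+\varepsilon)(d+1)$ points.

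All four results are exact. The last one implies the others, and it comes within a factor $1+\varepsilon$ of Carathéodory's optimal bound. It says that a feasible solution of a linear program can be made nearly basic in NC, although finding a feasible solution is P-complete [7].

Koller and Megiddo [10] introduced support reduction as a way to build exact small sample spaces. Their algorithm is sequential. Karger and Koller [9] gave an NC version that satisfies the constraints up to a small relative error, and the constructions of [14, 19, 21] fool automata up to an additive error. The cost of these parallel methods is polynomial in the reciprocal of the error. They do not settle our problem, because a performance can be an exponentially small difference of large gains and losses. Exact parallel versions of the method of conditional expectations are known for sums of functions that each depend on few variables [3, 8, 16]. A performance is not of this form. Fast algorithms for Carathéodory's theorem, such as [13], still make on the order of $d$ consecutive eliminations. We know of no earlier exact algorithm of polylogarithmic depth, even for support size polynomial in $d$.

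Our proof uses several known ideas. The merging of blocks in Section 4 follows [9, 19]. Lemma 3.2 uses repeated sampling by leverage scores, as in [5]. Lemma 3.3 uses a rescaled form of the walk of Lovett and Meka [11]. It ends with an exact linear correction, a device familiar from numerical integration [15]. The breaking of ties in Lemma 3.4 is in the spirit of the isolation lemma [17].

Section 2 contains the definitions. We treat support reduction in Section 3, average performances in Section 4, hardness in Section 5, and compressed POMDPs in Section 6.

## 2 Definitions and Preliminaries

Standard notions of complexity theory can be found in [20]. All input numbers are rationals written in binary. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[n]$ for $\{1,\dots,n\}$.

### 2.1 Markov Decision Processes

As in [18], a POMDP is a tuple $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$. It starts in state $s_0$. In state $s$ the controller sees the observation $o(s)$. If it takes action $a$, it receives the reward $r(s,a)$, and the process moves to $s'$ with probability $t(s,a,s')$. Rewards may have either sign, and we also allow them to depend on the time. The process is *unobservable* if $o$ is constant.

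The *horizon* $h$ is the number of actions taken. Except in Section 6, $M$ is given by tables and $h$ in unary.

### 2.2 Policies and Performances

A *time-dependent policy* is a map $\pi:\mathcal O\times[h]\to\mathcal A$. A *randomized* time-dependent policy $\rho$ assigns a distribution on $\mathcal A$ to each pair in $\mathcal O\times[h]$. This includes randomized stationary policies. The *performance* $\mathrm{perf}(M,\cdot)$ is the expected sum of the $h$ rewards.

A *mixture* draws one time-dependent policy at the start and then follows it. A trajectory consults each entry of a policy at most once. Hence $\rho$ has the same performance as the mixture that draws all entries independently according to $\rho$. In particular, the uniform $\rho$ has performance $\mathrm{ave}(M,h)$, the average over all time-dependent policies.

### 2.3 Parallel Computation

A task is *in NC* if logspace-uniform circuits of polynomial size and polylogarithmic depth solve it. Exact linear algebra over $\mathbf Q$ is in NC [4, 6]. This includes iterated matrix products, bases, orthogonal projections and least-norm solutions.

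Pairwise independent events whose probabilities have $O(\log n)$ binary digits can be realized on a sample space of polynomial size. We search such spaces exhaustively. We also use the following approximate result.

**Theorem 2.1 ([14, 19, 21])** *Suppose we are given deterministic automata that read the same string of uniformly random letters, with transitions that may depend on the position, and an integer $e$ in unary. One can compute in NC a multiset of strings on which the final state of each automaton has its true distribution up to total variation distance $1/e$.*

**Lemma 2.2** *Let $K\ge10$ and $m\le2^K$. Let $0<\gamma\le1/8$, with $1/\gamma$ polynomially bounded. Suppose we are given $m$ tests, each consisting of a vector $w_j\in\mathbf Q^n$, a number $b_j$ and a nonnegative weight. One can find in NC a vector $\xi\in[-1,1]^n$ such that*

1. *$|\langle w_j,\xi\rangle|\le K\|w_j\|$ for all $j$, and*
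2. *the tests that fail, meaning $|\langle w_j,\xi\rangle-b_j|<\gamma\|w_j\|$, carry at most a fraction $4\gamma$ of the total weight.*

**Proof** Tests with $w_j=0$ satisfy the first condition and never fail, so ignore them. Let $\xi$ be uniform on the cube. By Hoeffding's inequality, a given test violates the first condition with probability at most $2\exp(-K^2/2)\le1/(8m)$. By Ball's theorem [2], the density of $\langle w_j,\xi\rangle/\|w_j\|$ is at most $1/\sqrt2$. So a test fails with probability at most $2\gamma$.

Scale each test so that the largest absolute entry of $w_j$ is 1. Round $w_j$ and $\xi$ to a grid of inverse polynomial mesh. The rounded inner product is computed by an automaton with polynomially many states. By the density bound and Theorem 2.1, we obtain a multiset of grid points on which each of the above probabilities changes by at most $\min(\gamma,1/(8m))$.

On this multiset, the first condition holds with probability at least $3/4$, and the expected fraction of failed weight is at most $3\gamma$. Hence some point satisfies both conditions. ∎

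## 3 Support reduction

The classical proof of Carathéodory's theorem moves the weights along a linear dependency until one of them vanishes. We make many of them vanish at once.

**Theorem 3.1** *Let $0<\varepsilon\le1$. Given $a_1,\dots,a_N\in\mathbf Q^d$ and a probability vector $x$ with $b=\sum_jx_ja_j$, one can compute a probability vector $x'$ with*

$$\sum_jx'_ja_j=b,\qquad \operatorname{supp}x'\subseteq\operatorname{supp}x,\qquad|\operatorname{supp}x'|\le(1+\varepsilon)(d+1).$$

*The circuits are uniform and have polynomial size. Their depth is $\varepsilon^{-68}$ times a polylogarithm of the input length. The length of $x'$ is bounded by a polynomial in the length of $(a_1,\dots,a_N,b)$ alone.*

The proof takes four lemmas. Throughout, $K\ge10$ is an integer that is at most logarithmic in the input length, and

$$\delta=2^{-12},\qquad T=2^{18}K^4.$$

Write the vectors of $\mathbf R^n\times\mathbf R^m$ as $(y,y')$. Call a rational subspace $W$ *flexible* if it contains a real subspace $W_0$ of dimension at least $(1-\delta)n$ on which $\|y'\|\le\|y\|$. The algorithms are given $W$ but not $W_0$.

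We will use one observation twice. Suppose a space contains a $k$-dimensional subspace whose unit vectors all have squared length at least $c$ on a set $A$ of coordinates. Then the orthogonal projection $Q$ onto that space satisfies

$$\sum_{i\in A}Q_{ii}\ge ck. \tag{1}$$

This follows by extending an orthonormal basis of the subspace.

The first lemma sets aside coordinates that can absorb any sufficiently small change in the others. Its bound does not depend on the length of the numbers that define $W$.

**Lemma 3.2** *Let $W$ be fl*e*xible and $n\le2^K$. One can find in NC a set $B\subseteq[n]$ with $|B|\le n/2$, and for each $j\in[n]\setminus B$ a vector $v_j\in W$, such that $\|v_j\|\le2^{2K^2}$ and $v_j$ agrees with the unit vector $e_j$ on $[n]\setminus B$.*

**Proof** The case that $W$ is the whole space is trivial. Otherwise write $W=\ker H$, where $H$ has full row rank and columns $h_1,\dots,h_{n+m}$. Let $R=16n^2$, and start with $B=\emptyset$. At stage $k=1,2,\dots$, let $B^+=B\cup\{n+1,\dots,n+m\}$ and

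$$U_k=R^k\sum_{j\in B^+}h_jh_j^\top,\qquad Y_k=\sum_{j\notin B^+}h_jh_j^\top,$$

$$\tau_j=h_j^\top(U_k+Y_k)^{-1}h_j,\qquad \nu_k=\sum_{j\notin B^+}\tau_j .$$

We stop as soon as $\nu_k\le1/2$.

At stage 1, the numbers $1-\tau_j$ for $j\le n$ are diagonal entries of the projection onto $\{(y,y'/\sqrt R):(y,y')\in W\}$. By (1), their sum is at least $(1-1/R)(1-\delta)n$. Thus $\nu_1\le\delta n+1/16$. Unless we stop at once, it follows that $\nu_1\le2\delta n$.

**Claim 1** *If $\nu_k>1/2$, we can add at most $264\nu_k$ indices to $B$ so that $\nu_{k+1}\le\nu_k/2$.*

For the analysis, change coordinates so that $U_k+Y_k=I$. Then $\tau_j=\|h_j\|^2$. For $j\notin B^+$, round $\max(64\tau_j,1/n)$ up to a power of two and cap the result at 1. Call this number $p_j$.

Sample the indices pairwise independently with probabilities $p_j$. Let $Z$ be the sum of $h_jh_j^\top/p_j$ over the sample. The expected size of the sample is at most $128\nu_k+2\le132\nu_k$, and

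$$\mathbf E\|Z-Y_k\|_F^2=\sum_{j\notin B^+}(1/p_j-1)\tau_j^2\le\nu_k/64 .$$

By Markov's inequality, some sample has size at most $264\nu_k$ and satisfies $\|Z-Y_k\|_F^2\le\nu_k/16$. We can recognize such a sample, because in the original coordinates this squared norm is the rational number $\operatorname{tr}\big(((U_k+Y_k)^{-1}(Z-Y_k))^2\big)$. Add the sample to $B$.

The matrix $U_k+Z=I+(Z-Y_k)$ has at most $\nu_k/4$ eigenvalues below $1/2$. Moreover,

$$U_{k+1}\succeq(R/n)(U_k+Z)\qquad\text{and}\qquad Y_{k+1}\preceq I.$$

The matrix $(U_{k+1}+Y_{k+1})^{-1}Y_{k+1}$ has at most $n$ nonzero eigenvalues, all in $[0,1]$. By the min-max principle, all but at most $\nu_k/4$ of them are at most $2n/R$. Its trace is $\nu_{k+1}$, so $\nu_{k+1}\le\nu_k/4+1/8\le\nu_k/2$. □

Hence we stop at a stage $k\le K$, with $|B|\le1056\,\delta n\le n/2$. At that stage $Y_k\preceq\frac12(U_k+Y_k)$, so $h_jh_j^\top\preceq Y_k\preceq U_k$ for every $j\notin B^+$. Therefore $h_j$ is a combination of the columns in $B^+$ whose least-norm coefficient vector $c$ satisfies $\|c\|\le R^{k/2}\le2^{K(K+2)}$. Take $v_j=e_j-c$. ∎

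We now walk close to the boundary of the cube. Then we use the reserved coordinates to reach the boundary exactly.

**Lemma 3.3** *Let $W$ be flexible, and let $\Phi$ be a set of rational linear functionals on $\mathbf R^{n+m}$ with $n+|\Phi|\le2^K$. One can find in NC a vector $v=(y,y')\in W$ such that $y\in[-1,1]^n$, at least $n/4$ coordinates of $y$ equal $\pm1$, and $|\varphi(v)|\le T\|\varphi\|$ for all $\varphi\in\Phi$.*

**Proof** Take $B$ from Lemma 3.2, let $\theta=2^{-3K^2}$, and start with $v=0$. Call $i\in[n]$ *active* if $i\notin B$ and $1-|y_i|>\theta$. While the set $A$ of active indices has size at least $n/4$, make the following step.

For $i\in A$, let $D_i$ be the largest power of two not exceeding $1-|y_i|$. For $z\in\mathbf R^A$, let $Dz\in\mathbf R^n$ have entries $D_iz_i$ on $A$ and zeros elsewhere. Let $Q$ be the projection onto

$$\{(z,z')\in\mathbf R^A\times\mathbf R^m:(Dz,z')\in W\}.$$

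The vectors with $(Dz,z')\in W_0$ form a subspace of dimension at least $|A|-\delta n\ge n/8$. On this subspace $\|z'\|\le\|Dz\|\le\|z\|$. By (1), $\sum_{i\in A}Q_{ii}\ge n/16$.

Apply Lemma 2.2 with $\gamma=1/8$, with all $b_j=0$, and with two kinds of tests:

- for $i\in A$, the column $Qe_i$, with weight $Q_{ii}=\|Qe_i\|^2$;
- for $\varphi\in\Phi$, the projection under $Q$ of the vector representing $(z,z')\mapsto\varphi(Dz,z')$, with weight 0.

Put $(z,z')=Q\xi/(2K)$. Then $|z_i|\le1/2$ for $i\in A$, and $|\varphi(Dz,z')|\le\|\varphi\|/2$ for $\varphi\in\Phi$. Since tests of at least half the total weight do not fail,

$$\|z\|^2\ge\frac1{4K^2}\cdot\frac1{64}\cdot\frac12\cdot\frac n{16}=\frac n{2^{13}K^2}.$$

Let $P(y)=\prod_i(1-y_i^2)$. Replace $v$ by $v\pm(Dz,z')$, choosing the sign that gives the smaller value of $P$. We have

$$P(y+Dz)\,P(y-Dz)=\prod_i\big((1-|y_i|)^2-(Dz)_i^2\big)\big((1+|y_i|)^2-(Dz)_i^2\big)\le P(y)^2e^{-\|z\|^2/4}.$$

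So the step decreases $\ln P$ by at least $n/(2^{16}K^2)$.

A coordinate changes only while it is active, and a step at most halves its distance from $\{-1,1\}$. Thus we always have $\ln P\ge n\ln(\theta/2)\ge-4K^2n$. There are therefore at most $T$ steps. Each step depends on the earlier ones only through $A$, the numbers $D_i$ and one sign. Hence all numbers keep polynomial length.

At the end, more than $n/4$ indices $j\notin B$ satisfy $1-|y_j|\le\theta$. For each of them, add the multiple of $v_j$ that moves $y_j$ to the nearer of $\pm1$. The total correction has norm at most $n\theta2^{2K^2}\le1$. It leaves the active coordinates unchanged. The coordinates in $B$ were zero, so they stay in $[-1,1]$. Finally, $|\varphi(v)|\le(T/2+1)\|\varphi\|\le T\|\varphi\|$. ∎

With $m=0$, Lemma 3.3 already gives a way to reduce the support to $O(d)$. Getting close to $d$ raises a new difficulty. Several weights may be forced to shrink together, and which of them reaches zero first may depend on exponentially small effects of all the other moves. The next lemma breaks each such tie by a margin proportional to the size of those effects, however small they are.

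**Lemma 3.4** *Let $1/N\le\varepsilon\le1$, and let $V\subseteq\mathbf R^N$ be a rational subspace of dimension at least $\varepsilon N$. Put $K=3\lceil\log_2N\rceil+10$, and let $L$ be the least power of two with $L\ge2^{15}T/\varepsilon$. One can find in NC a nonnegative vector in $\mathbf 1+V$ with at least $NL^{-68}$ zero coordinates.*

**Proof** Let $Q$ be the projection onto $V$, and let $G=\{i:Q_{ii}\ge\varepsilon/2\}$. Since $\operatorname{tr}Q\ge\varepsilon N$, we have $|G|\ge\varepsilon N/2$. For $i\in G$ put $u_i=Qe_i/Q_{ii}\in V$. Then $u_i(i)=1$ and $\|u_i\|^2\le L$. Also

$$\sum_{i\in G}\langle w,u_i\rangle^2\le L^2\|w\|^2\qquad\text{for all }w\in\mathbf R^N. \tag{2}$$

The *cluster* of $i$ is $C_i=\{j:|u_i(j)|\ge L^{-4}\}$. It contains $i$ and has at most $L^9$ elements. For $j,k\in C_i$ define

$$\psi_{ijk}=Q\Big(\frac{e_j}{u_i(j)}-\frac{e_k}{u_i(k)}\Big).$$

Note that $\langle\psi_{ijk},u_i\rangle=0$.

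**Claim 1** *We can find $x\in\mathbf 1+V$ with entries in $[1/2,3/2]$, and $G'\subseteq G$ with $|G'|\ge\varepsilon N/4$, such that for all $i\in G'$ and $j,k\in C_i$,*

$$\Big|\frac{x_j}{|u_i(j)|}-\frac{x_k}{|u_i(k)|}\Big|\ge L^{-25}\|\psi_{ijk}\|. \tag{3}$$

Let $w_{ijk}=Q(e_j/|u_i(j)|-e_k/|u_i(k)|)$. If $u_i(j)$ and $u_i(k)$ have the same sign, then $w_{ijk}=\pm\psi_{ijk}$. Otherwise $|\langle w_{ijk},u_i\rangle|=2$, so $\|w_{ijk}\|\ge2/L$, whereas $\|\psi_{ijk}\|\le2L^4$. In both cases $\|w_{ijk}\|\ge L^{-5}\|\psi_{ijk}\|$.

We take $x=\mathbf 1+Q\xi/(2K)$. The left side of (3) then equals $|\langle w_{ijk},\xi\rangle-b_{ijk}|/(2K)$, for a number $b_{ijk}$ independent of $\xi$. Choose $\xi$ by Lemma 2.2 with $\gamma=L^{-19}$. Use the tests $(w_{ijk},b_{ijk})$ with weight 1, and the columns of $Q$ with weight 0.

The columns of $Q$ ensure that $|x_j-1|\le1/2$. At most $4\gamma L^{18}|G|\le|G|/2$ tests of weight 1 fail. Let $G'$ consist of the $i\in G$ for which no test $(w_{ijk},b_{ijk})$ fails. Since $2K\le L$, inequality (3) follows. □

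For $i\in G'$, let $j_i$ minimize $x_j/|u_i(j)|$ over $j\in C_i$, and let $\lambda_i$ be the minimum. Then $\lambda_i\le x_i\le3/2$, and hence $|u_i(j_i)|\ge1/3$.

We will choose $J\subseteq G'$ and move by $z=\sum_{i\in J}\alpha_iu_i$, where $\alpha\in\mathbf R^J$. Define $y=y(\alpha)\in\mathbf R^J$ by

$$\lambda_iy_i=\frac{z(j_i)}{u_i(j_i)}=\alpha_i+(E\alpha)_i .$$

Here $E_{ii}=0$, and $E_{il}=u_l(j_i)/u_i(j_i)$ for $l\ne i$. Thus $|y_i|=|z(j_i)|/x_{j_i}$.

Define also two families of functionals of $\alpha$:

$$\varphi_j(\alpha)=2\sum_{i\in J:\ j\notin C_i}\alpha_iu_i(j)\qquad(j\in[N]),$$

$$\varphi_{ij}(\alpha)=L^{25}\,\frac{\langle\psi_{ijj_i},z\rangle}{\|\psi_{ijj_i}\|}\qquad(i\in J,\ j\in C_i,\ \psi_{ijj_i}\ne0).$$

**Claim 2** *If $y\in[-1,1]^J$ and all these functionals have absolute value at most 1, then $|z(j)|\le x_j$ for every $j$.*

If $j$ lies in no cluster $C_i$ with $i\in J$, then $|z(j)|=|\varphi_j(\alpha)|/2\le x_j$. If $j\in C_i$ for some $i\in J$, then (3) gives

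$$\Big|\frac{z(j)}{u_i(j)}\Big|\le\lambda_i|y_i|+|\langle\psi_{ijj_i},z\rangle|\le\lambda_i+L^{-25}\|\psi_{ijj_i}\|\le\frac{x_j}{|u_i(j)|}.\qquad\square$$

Call a functional in these families *large* if its norm exceeds $1/L$. The *defect* of $J$ is the number of large functionals plus $4\|E\|_F^2$. All squared norms involved are rational, so the defect can be computed exactly.

**Claim 3** *We can find $J\subseteq G'$ with $|J|\ge2^{12}NL^{-66}$ and defect at most $\delta|J|$.*

Put the elements of $G'$ into $J$ pairwise independently, each with probability $p=L^{-65}$. By (2),

$$\mathbf E\|E\|_F^2\le9p^2NL^2.$$

The coefficient of $\alpha_i$ in $\varphi_{ij}$ is zero. Hence (2) and the bound on cluster sizes give

$$\mathbf E\sum_{i,j}\|\varphi_{ij}\|^2\le p^2N\cdot L^9\cdot L^{50}\cdot L^2.$$

So the expected number of large $\varphi_{ij}$ is at most $p^2NL^{63}$.

For $j\notin C_i$ we have $u_i(j)^2<L^{-8}$. Together with (2), this gives

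$$\mathbf E\|\varphi_j\|^4\le16(pL^{-6}+p^2L^4).$$

So the expected number of large $\varphi_j$ is at most $16N(pL^{-2}+p^2L^8)$.

Altogether, the expected defect is at most $18pNL^{-2}$. On the other hand, $\delta\,\mathbf E|J|\ge2^{-14}\varepsilon pN\ge2pN/L$. Therefore some sample has $\delta|J|$ exceeding its defect by at least $pN/L$. □

Let $W$ consist of the pairs $(y(\alpha),\alpha/3)$ for which all large functionals vanish at $\alpha$. At most $4\|E\|_F^2$ singular values of $E$ exceed $1/2$. On the span of the remaining right singular vectors,

$$\|y(\alpha)\|\ge\tfrac23\|\alpha+E\alpha\|\ge\|\alpha/3\|.$$

By Claim 3, $W$ is flexible with $n=|J|$.

Apply Lemma 3.3 to $W$ and the functionals that are not large. Its conclusion is invariant under scaling of a functional, so we may pass rational multiples of the $\varphi_{ij}$. At the resulting $\alpha$, each of these functionals has absolute value at most $3T/L\le1$. The large ones vanish. By Claim 2, both $x+z$ and $x-z$ are nonnegative.

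For at least $|J|/4$ indices $i$, one of these two vectors vanishes at $j_i$. By (2), a given coordinate equals $j_i$ for at most $9L^2$ indices $i$. So one of the two vectors has at least $|J|/(72L^2)\ge NL^{-68}$ zeros. ∎

An application of Lemma 3.4 can lengthen the numbers polynomially. Before repeating it, we must shorten them without giving up exactness.

**Lemma 3.5** *Let $A$ and $b$ be integral, and let $x\in[0,1]^N$ be a rational solution of $Ax=b$. One can find in NC a nonnegative solution $x'$ with $\operatorname{supp}x'\subseteq\operatorname{supp}x$ whose length is polynomial in that of $(A,b)$ alone.*

**Proof** For a nonzero integer matrix, the product of the squared nonzero singular values is a positive integer. So we can compute a power of two $\Delta\ge2$, of polynomial length, with two properties. First, $\Delta\ge N\|A\|_F$. Second, all nonzero singular values of all column submatrices of $(A\,|\,b)$ are at least $1/\Delta$. In particular, the distance from $b$ to the span of any set of columns of $A$ is either zero or at least $1/\Delta$.

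Let $\omega=\Delta^{-3}$. For some $k\in\{0,\dots,N\}$, the interval $(\omega^{k+1},\omega^k]$ contains no entry of $x$. Let $J=\{j:x_j>\omega^k\}$. Form $\tilde x$ by rounding the entries in $J$ down to multiples of $\omega^{k+1}$ and setting the others to zero. Then

$$\|b-A\tilde x\|\le\Delta\omega^{k+1}<1/\Delta.$$

Hence $b$ lies in the span of the columns in $J$. The least-norm correction supported on $J$ has norm at most $\Delta^2\omega^{k+1}<\omega^k$, while $\tilde x_j\ge\omega^k$ for $j\in J$. Add this correction to $\tilde x$. The result is nonnegative, and it is computed from $A$, $b$ and the short vector $\tilde x$ only. ∎

**Proof of Theorem 3.1** Append a coordinate 1 to every $a_j$ and to $b$, and clear denominators. Discard the points of weight zero, and let $N$ denote the number that remain.

If $N>(1+\varepsilon)(d+1)$, the space $V=\{z:\sum_jz_jx_ja_j=0\}$ has dimension at least $\max(\varepsilon N/2,1)$. Apply Lemma 3.4 with parameter $\max(\varepsilon/2,1/N)$, and multiply $x$ coordinatewise by its output. We obtain a probability vector with the same barycenter. Its support is smaller by a fraction at least $L^{-68}$, where $L=O(\varepsilon^{-1}\log^4N)$.

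Repeat this, applying Lemma 3.5 at the start and after every round. The number of rounds is at most $N$, and it is also $O(L^{68}\log N)$. Each round is an NC computation on data whose length is bounded by one fixed polynomial. ∎

**Corollary 3.6** *The support can be reduced to at most $d+1$ by uniform circuits of polynomial size whose depth is $(d+1)^{68/69}$ times a polylogarithm of the input length.*

**Proof** Use Theorem 3.1 with $\varepsilon=(d+1)^{-1/69}$. Remove the at most $\varepsilon(d+1)$ surplus points by classical elimination steps, applying Lemma 3.5 after each. ∎

## 4 Average performances

A *weighted automaton* on words of length $\ell$ over an alphabet $\Sigma$ is a function

$$f(\sigma_1\cdots\sigma_\ell)=u^\top M_{1,\sigma_1}M_{2,\sigma_2}\cdots M_{\ell,\sigma_\ell}\,v,$$

given by rational vectors $u,v$ and square matrices $M_{i,a}$. Their entries may have either sign. In this section $\varepsilon\in(0,1]$ is fixed, although an inverse polylogarithm would also do.

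**Theorem 4.1** *Let $f_1,\dots,f_k$ be weighted automata, and let $p=p_1\times\dots\times p_\ell$ be a product distribution on $\Sigma^\ell$. One can compute in NC a distribution $\mu$ on at most $(1+\varepsilon)(k+1)$ words from the support of $p$ such that $\mathbf E_\mu f_j=\mathbf E_pf_j$ for every $j$.*

**Proof** Combine the matrices of the $k$ automata into block-diagonal matrices $M_{i,a}$ of order $w$. Put $\bar M_i=\sum_ap_i(a)M_{i,a}$.

Arrange the positions as the leaves of a balanced binary tree. For the interval $I$ at each node, we compute a distribution on at most $2(w^2+1)$ words indexed by $I$. Under this distribution, the expected product of the matrices will be exactly $\prod_{i\in I}\bar M_i$.

At a leaf, start from $p_i$. At an inner node, start from the concatenation of independent words drawn from the distributions of its two children. By independence, the expected product is correct. In either case, regard the products as points in $\mathbf Q^{w^2}$ and apply Theorem 3.1 with parameter 1.

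The points are products of input matrices, and their barycenter is a product of matrices $\bar M_i$. Both have polynomial length. By the last assertion of Theorem 3.1, one polynomial bounds the length of the weights at all levels of the tree.

At the root, map each word to $(f_1,\dots,f_k)\in\mathbf Q^k$ and apply Theorem 3.1 with parameter $\varepsilon$. ∎

The indicator of an event "these letters have these values" is a weighted automaton with matrices of order 1. Thus Theorem 4.1 constructs exact sample spaces for the independence constraints of Koller and Megiddo [10] in NC. It also replaces the method of conditional expectations.

**Corollary 4.2** *Given a weighted automaton $f$ and a product distribution $p$, one can find in NC a word $\sigma$ in the support of $p$ with $f(\sigma)\ge\mathbf E_pf$. The inequality is strict unless $f$ is constant on the support of $p$.*

**Proof** Tensor squares of the vectors and matrices give a weighted automaton for $f^2$. Apply Theorem 4.1 to $f$ and $f^2$, and output the best word in the support of $\mu$. Both assertions follow because $f$ has the same mean and variance under $\mu$ as under $p$. ∎

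We now return to policies. A single step has $|\mathcal A|^{|\mathcal O|}$ possible decision rules, which is too many to use as letters. We therefore read a rule one observation at a time.

**Theorem 4.3** *Given a POMDP $M$, a horizon $h$ and a randomized time-dependent policy $\rho$, the following can be computed in NC.*

1. *A time-dependent policy $\pi$ with $\mathrm{perf}(M,\pi)\ge\mathrm{perf}(M,\rho)$.*
2. *For any given reward functions $r_1,\dots,r_k$, a mixture of at most $(1+\varepsilon)(k+1)$ time-dependent policies that has exactly the performance of $\rho$ for each $r_j$.*

**Proof** Write a policy as a word over $\mathcal A$ whose positions are the pairs $(i,q)\in[h]\times\mathcal O$, in lexicographic order. We show that its performance is a weighted automaton.

The automaton maintains $(g,g',c)\in\mathbf Q^{\mathcal S}\times\mathbf Q^{\mathcal S}\times\mathbf Q$. The vector $g$ holds the probability mass that has not yet moved in the current step, and $g'$ holds the mass that has moved. The number $c$ is the expected reward so far. Initially $g$ is concentrated on $s_0$, and $g'$ and $c$ are zero.

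On reading the letter $a$ at position $(i,q)$, do the following for every state $s$ with $o(s)=q$:

- add $g(s)\,t(s,a,s')$ to $g'(s')$, for every $s'$;
- add $g(s)$ times the reward for $(s,a)$ at time $i$ to $c$;
- set $g(s)$ to zero.

After the last observation of each step, exchange $g$ and $g'$. These updates are linear, and the final value of $c$ is the performance.

By Section 2.2, $\rho$ defines a product distribution on words under which the expected performance is $\mathrm{perf}(M,\rho)$. Apply Corollary 4.2 for the first part and Theorem 4.1 for the second. ∎

Taking $\rho$ uniform answers the question about the average.

**Corollary 4.4** *A time-dependent policy with performance at least $\mathrm{ave}(M,h)$ can be found in NC. If some policy is strictly better than the average, then so is the one found.*

The rewards need not be known in advance. In part 2 of Theorem 4.3, take one indicator reward for each triple of state, action and time. The resulting mixture has the same state-action distribution as $\rho$ at every step. Its $O(h|\mathcal S||\mathcal A|)$ policies therefore include, for every reward function, one that is at least as good as $\rho$.

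## 5 Hardness

One might hope to prove Corollary 4.4 by speeding up the usual method. That method fixes the decisions in order of time. It chooses each to maximize the average over the decisions that remain.

**Theorem 5.1** *Deciding which action this method chooses at the last step is P-complete, even for unobservable processes with two actions.*

**Proof** The method runs in polynomial time. For hardness, we reduce from the circuit value problem. Let the gates $g_1,\dots,g_m$ be in topological order and have fan-in at most two. Inputs are constant gates, and $g_m$ is the output.

In its first step the process chooses a gate uniformly at random, whatever the action. The action at step $i+1$ is a claimed value for $g_i$. The state records the chosen gate, the time, and the claimed values of that gate's inputs. The process pays 1 if the value claimed for the chosen gate is consistent with those inputs. This process can be constructed in logarithmic space.

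Once the claims for $g_1,\dots,g_i$ are fixed, each later gate is consistent with probability exactly $1/2$. So the method makes $g_i$ consistent for every $i$. Its last action is the value of the circuit. ∎

Finding a policy as good as the average is also no easier than deciding the sign of the average.

**Theorem 5.2** *Finding a time-dependent policy with performance at least $\mathrm{ave}(M,h)$ is PL-hard, even for unobservable processes.*

**Proof** A set in PL is decided by a probabilistic logspace machine that runs in polynomial time and never accepts with probability exactly $1/2$ (see [1]).

Let the first action choose between stopping with reward 0 and simulating this machine. The simulation pays 1 for acceptance and $-1$ for rejection. Later actions have no effect. If the simulation has expected reward $v\ne0$, the average performance is $v/2$. A policy that attains the average chooses the simulation if and only if $v>0$. ∎

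## 6 Compressed representations of POMDPs

In the *succinct* representation of [18], Boolean circuits compute the bits of the tables. The number of states, the horizon and the length of the numbers may all be exponential in the input length. Time-dependent policy existence is then NEXP-complete [18]. The sequential method reaches the average in exponential time, and it stores exponentially many decisions along the way. Polynomial space suffices.

**Theorem 6.1** *There is a polynomial-space algorithm that, given a succinct POMDP $M$, an observation $q$ and a time $i$, outputs $\pi_M(q,i)$. Here $\pi_M$ is one time-dependent policy whose performance is at least the average. For every choice of such policies $\pi_M$, this task is PSPACE-hard.*

**Proof** Let $\pi_M$ be the output of Corollary 4.4 on the expanded tables. Each output bit of an NC computation can be found in polylogarithmic space. The tables have exponential length, so this space is polynomial in the length of $M$. Their bits are recomputed from the circuits when needed.

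For hardness, repeat the proof of Theorem 5.2 with a deterministic polynomial-space machine. Its configuration graph has a succinct representation. ∎

## 7 Conclusion

The coins of a time-dependent POMDP policy can be removed in parallel with no loss of performance. The reason is that Carathéodory's theorem has an exact NC algorithm once a factor $1+\varepsilon$ is allowed in the number of points.

We have not optimized the exponents, and the algorithm is not meant to be practical. Two questions remain unanswered here. The first is whether support $d+1$ can be reached in NC; Corollary 3.6 gives only sublinear depth. The second is whether a policy as good as the *median* can be found in deterministic polynomial time.
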